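# NARROWEST FIXED-WIDTH CONFIDENCE BANDS FOR LIPSCHITZ REGRESSION UNDER SHORT- AND LONG-RANGE DEPENDENT NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

A regression function with a known Lipschitz bound is observed on a regular design. The errors are stationary and normal, with a known spectral density of the form $\sigma^2|\lambda|^{\alpha-1}\exp\{O(|\lambda|^\delta)\}$. We ask how small any estimator can make the maximal deviation, uniformly in the regression function. For $\alpha=1$, which includes independent errors, we find the minimax limit law. It is a Gumbel law with a factor $2/\pi$ in the exponent, and a slightly corrected triangular kernel attains it. Under long-range dependence, $0<\alpha<1$, we find the exact constant and the second-order term of the smallest half-width of a confidence band. In this case, at every confidence level above $1/2$, no linear estimator attains the second-order term.

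*AMS subject classifications.* Primary 62G08, 62G15; secondary 62C20, 60G70.

*Key words and phrases.* Maximal deviations, confidence bands, long-range dependence, minimax limit law, exact constants.

**1. Introduction.** Suppose that we observe

$$Y_i=g(i/n)+Z_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $g$ belongs to the class $\mathcal G$ of all functions on $[0,1]$ with Lipschitz constant at most $M$. The errors come from a centered stationary Gaussian sequence $\{Z_i\}_{i\in\mathbb Z}$ with $E(Z_0Z_k)=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{ik\lambda}F(\lambda)\,d\lambda$, where

$$F(\lambda)=\sigma^2|\lambda|^{\alpha-1}\exp\{O(|\lambda|^\delta)\}\qquad\text{uniformly for }0<|\lambda|\le\pi.\tag{1.2}$$

Here $0<\alpha\le1$ and $\sigma,\delta>0$, and both $M>0$ and $F$ are known. The value $\alpha=1$ covers independent and invertible ARMA errors. The values $\alpha<1$ cover long-range dependent fractional Gaussian noise and invertible fractional ARIMA errors, whose covariances decay like $k^{-\alpha}$.

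The band of half-width $\rho$ around an estimator $\tilde g$ has the guaranteed coverage

$$Q_n(\tilde g,\rho)=\inf_{g\in\mathcal G}P_g\Big\{\sup_{0\le t\le1}|\tilde g(t)-g(t)|\le\rho\Big\}.$$

Let $Q_n(\rho)$ be its supremum over all estimators. Let $Q_n^{\rm lin}(\rho)$ be its supremum over linear estimators, by which we mean that each $\tilde g(t)$ is an affine function of the data. We want to know where and how these functions of $\rho$ rise from 0 to 1.

Two lines of work lead to this question. The first gives Gumbel limits for the maximal deviation of a particular estimator. It began with Woodroofe (1967) and Bickel and Rosenblatt (1973) for densities, and Stadtmüller (1986) treated regression with independent errors. Csörgő and Mielniczuk (1995) obtained such limits over a grid for undersmoothed kernel estimators under long-range dependent normal errors. They concluded that, apart from the normalization, the problem behaves as it does under independence. These theorems do not say whether a narrower band exists.

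The second line concerns optimality. For independent normal errors, Korostelev (1993) found the exact minimax constant in the supremum norm. For $\mathcal G$ the optimal half-width is asymptotic to $(\sigma^2Mn^{-1}\log n)^{1/3}$, and the triangular kernel attains it. Donoho (1994) extended this to all orders of smoothness by optimal recovery, and Korostelev and Nussbaum (1999) treated densities. Under long-range dependence, optimal rates for quadratic losses are due to Hall and Hart (1990) and Wang (1996), and Schmidt-Hieber (2014) proved asymptotic equivalence with a continuous model.

An exact constant fixes the half-width up to a factor $1+o(1)$. A Gumbel limit shows that the coverage can pass from nearly 0 to nearly 1 within a factor $1+O(1/\log n)$. Thus a minimax constant does not determine the coverage that is possible at a given width. To our knowledge, the best possible limit law has not been found even for independent errors.

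To describe the answer, put

$$h=\frac{\sqrt\pi\,\Gamma((1+\alpha)/2)}{\Gamma(\alpha/2)},\qquad \kappa=\frac{\Gamma(2+\alpha)}{2h^{1+\alpha}},\qquad \Lambda=\Big(\frac{2+\alpha}{4\pi\alpha}\Big)^{1/2}\Big(\frac{M^2}{\alpha\kappa\sigma^2}\Big)^{1/(2+\alpha)},$$

so that $h=\kappa=1$ when $\alpha=1$, and let

$$\rho_n(x)=\Big\{\frac{\kappa\sigma^2M^\alpha}{n^\alpha}\Big[\alpha\log n-\frac{4+\alpha}{2}\log\log n+(2+\alpha)x\Big]\Big\}^{1/(2+\alpha)}.\tag{1.3}$$

For every $\alpha$, a Gasser–Müller (1979) estimator with an explicit kernel has limiting coverage $\exp(-\Lambda e^{-x}/h)$ at half-width $\rho_n(x)$. For $\alpha=1$ we prove that

$$Q_n(\rho_n(x))\to\exp\Big(-\frac2\pi\Lambda e^{-x}\Big),\qquad x\in\mathbb R,$$

and that one sequence of linear estimators attains this limit for all $x$. For $\alpha<1$ we prove that $Q_n(\rho_n(x))$ passes from 0 to 1 at

$$x=-\frac{\log\log n}{2+2\alpha}+O(\log\log\log n),$$

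whereas linear estimators need $x$ bounded below to reach any fixed level above $1/2$. So the parallel with independent errors, which holds for kernel estimators, fails for optimal ones.

Section 2 contains the tools and constructs the estimators. Section 3 states the theorems and proves the lower bounds on the width, and Section 4 discusses them. Limits are taken as $n\to\infty$. The letters $c$ and $C$ denote positive constants that depend on neither $n$ nor $g$, and $\bar\Phi$ is the standard normal upper tail function.

**2. Auxiliary results.** In each argument we take $\rho=\rho_n(x_n)$ for a specified sequence $x_n=O(\log\log n)$, and set

$$T=\frac M\rho,\qquad N=\frac nT,\qquad \varepsilon^2=\frac{\sigma^2}{N^\alpha\rho^2},\qquad q=\frac2{2+\alpha},\qquad u^2=\frac q{\kappa\varepsilon^2}.$$

Then $u^2$ is $q$ times the square bracket in (1.3), so $u^2\asymp\log n$. Both $N$ and $T$ exceed a positive power of $n$. Mills' ratio gives

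$$T\bar\Phi(u)\sim\Lambda e^{-x_n},\qquad \bar\Phi(u+y/u)\sim e^{-y}\bar\Phi(u)\quad\text{uniformly for bounded }y.\tag{2.1}$$

Write $f(t)=g(t/T)/\rho$, $y_i=Y_i/\rho$ and $z_i=Z_i/\rho$. Now $f$ is an arbitrary 1-Lipschitz function on $[0,T]$, the data are $y_i=f(i/N)+z_i$, and the half-width $\rho$ becomes 1. For an integrable function $A$ supported in $[0,T]$, let

$$y(A)=\int A(t)\,y_{\lceil Nt\rceil}\,dt,\qquad z(A)=\int A(t)\,z_{\lceil Nt\rceil}\,dt .$$

Thus $|y(A)-z(A)-\int Af|\le\|A\|_1/N$. We write $A_t=A(\cdot-t)$ and $\hat A(\omega)=\int e^{-i\omega t}A(t)\,dt$, and use the inner products

$$\langle A,B\rangle=\frac1{2\pi}\int\hat A\,\overline{\hat B}\,|\omega|^{\alpha-1}d\omega,\qquad [v,w]=\frac1{2\pi}\int\hat v\,\overline{\hat w}\,|\omega|^{1-\alpha}d\omega .$$

Our kernel is

$$K(t)=\frac{\alpha(1+\alpha)}{2h^{2+\alpha}}\int_{|t|}^h(r^2-t^2)^{(\alpha-1)/2}\,dr,\qquad |t|\le h,$$

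with $K=0$ elsewhere. For $\alpha=1$ it is the triangular kernel. The first lemma finds the extremal function dual to $K$, in the sense of Donoho (1994).

LEMMA 1. *The kernel $K$ is a continuous even density with $\int|t|K(t)\,dt=1-q$, and $h\le1$. There is an even function $\phi$ with $\kappa\hat\phi(\omega)=|\omega|^{\alpha-1}\hat K(\omega)$. It equals $1-|t|$ on $[-h,h]$, is convex on $[0,\infty)$ and vanishes at infinity. Moreover,*

$$|\hat\phi(\omega)|\le4\omega^{-2},\qquad |\hat K(\omega)|\le C(1+|\omega|)^{-1-\alpha}.$$

*If $\alpha<1$, then $|\phi'(2)|<1$, and $|\phi^{(j)}(t)|\asymp t^{-\alpha-j}$ on $[3/2,\infty)$ for $j=0,1,2$.*

PROOF. The two integrals of $K$ follow from Fubini's theorem and $\int_{-1}^1(1-y^2)^{(\alpha-1)/2}dy=2h/\alpha$. If $\alpha=1$, take $\phi=K$.

Let $\alpha<1$ and $U_0=\pi/\cos(\pi\alpha/2)$. The Fourier transform of $\Gamma(\alpha)U_0^{-1}|t|^{-\alpha}$ is $|\omega|^{\alpha-1}$. Hence

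$$\phi(t)=\frac{\Gamma(\alpha)}{\kappa U_0}\int\frac{K(s)\,ds}{|t-s|^{\alpha}}=\frac1{hU_0}\int_0^hU(t/r)\,dr,\qquad U(x)=\int_{-1}^1\frac{(1-y^2)^{(\alpha-1)/2}}{|x-y|^\alpha}\,dy .$$

The classical formula for the Riesz equilibrium measure of an interval [Pólya and Szegő (1931)] states that $U=U_0$ on $[-1,1]$. For $x>1$, differentiate under the integral and use Euler's formula

$$\int_0^1\{s(1-s)\}^{a-1}(1-zs)^{-2a}ds=B(a,a)(1-z)^{-a}$$

with $a=(1+\alpha)/2$. This gives $-U'(x)=2h(x^2-1)^{-(1+\alpha)/2}$. Also, $U$ is continuous at 1 by monotone convergence. Therefore

$$-\phi'(t)=\frac2{U_0}\int_{\max(1,t/h)}^\infty(x^2-1)^{-(1+\alpha)/2}\,\frac{dx}x,\qquad t>0 .$$

The integral over $(1,\infty)$ equals $U_0/2$. So $-\phi'$ equals 1 on $(0,h]$ and decreases strictly afterwards. Since $\phi(h)=1-h$ is positive, $h<1$. The orders of $\phi^{(j)}$ follow from the first expression for $\phi$.

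For every $\alpha$, the measure $\phi''$ has total variation 4. This gives the two Fourier bounds. In particular $\hat K$ is integrable and $K$ is continuous. $\square$

By Lemma 1 and Fubini's theorem,

$$\langle A,K_t\rangle=\kappa\int A\phi_t,\qquad [v,\phi_t]=\frac1\kappa\int vK_t,\qquad \langle K,K\rangle=\kappa q,\qquad[\phi,\phi]=\frac q\kappa .\tag{2.2}$$

Both $\langle K,K_t\rangle/\langle K,K\rangle$ and $[\phi,\phi_t]/[\phi,\phi]$ thus equal $\varrho(t)=q^{-1}\int K\phi_t$. We have $0\le\varrho(t)\le C|t|^{-\alpha}$. As the characteristic function of a density, $\varrho$ stays away from 1 outside every neighborhood of 0.

LEMMA 2. *The following hold uniformly, for each fixed $C_0$.*

(a) *If $A$ and $B$ are integrable, have compact support and satisfy $|\hat A|,|\hat B|\le C_0(1+|\omega|)^{-\alpha}$, then*

$$E\,z(A)z(B)=\varepsilon^2\{\langle A,B\rangle+O(N^{-c})\}.$$

(b) *Let the real function $v$ be the inverse Fourier transform of a function with $|\hat v|\le C_0\min(|\omega|^{\alpha-1},\omega^{-2})$. Then the closed linear span of $\{z_i\}_{i\in\mathbb Z}$ contains a unique $\zeta(v)$ with $E\,\zeta(v)z_i=v(i/N)$ for all $i$. For two such functions,*

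$$E\,\zeta(v)\zeta(w)=\varepsilon^{-2}\{[v,w]+O(N^{-c})\}.$$

PROOF. (a) By Fourier inversion, the weights of the $z_i$ in $z(A)$ are the Fourier coefficients of

$$\sum_{k\in\mathbb Z}\hat A(N(\lambda+2\pi k))\frac{1-e^{-i\lambda}}{i(\lambda+2\pi k)},\qquad|\lambda|\le\pi .$$

The terms with $k\ne0$ add up to $O(N^{-\alpha})$, while the term $k=0$ has norm $O(N^{-\alpha/2})$ in $L^2(F)$. Keeping only that term changes the covariance by $O(\varepsilon^2N^{-\alpha/2})$. By (1.2), what remains is

$$\frac{\varepsilon^2}{2\pi}\int_{|\omega|\le\pi N}\hat A\,\overline{\hat B}\,|\omega|^{\alpha-1}\{1+O(|\omega/N|^c)\}\,d\omega,\qquad c=\min(\delta,\alpha/2).$$

This proves (a).

(b) The numbers $v(i/N)$ are the Fourier coefficients of

$$V(\lambda)=N\sum_k\hat v(N(\lambda+2\pi k))=N\hat v(N\lambda)+O(1/N).$$

This function belongs to $L^2(1/F)$. The spectral representation therefore provides $\zeta(v)$, and $E\,\zeta(v)\zeta(w)=\rho^2(2\pi)^{-1}\int V\overline W/F$, where $W$ is formed from $w$ in the same way. Substitute $\omega=N\lambda$ as in (a). $\square$

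The next lemma is the argument of Berman (1964), which also underlies Proposition 2 of Csörgő and Mielniczuk (1995).

LEMMA 3. *For each $n$, let $X_j$ be finitely many jointly Gaussian standard variables, attached to real points $t_j$ at mutual distances at least $c$. Suppose that, uniformly in $j\ne k$,*

$$|EX_jX_k|\le\min\{\varrho_0,\ C|t_j-t_k|^{-\alpha}+o(u^{-2})\},\qquad\varrho_0<1 .$$

*Let $u_j=u+O(1/u)$ uniformly, and let $\mu_n=\sum\bar\Phi(u_j)$ be bounded. Then the number $\mathcal N$ of indices with $X_j>u_j$ satisfies $P\{\mathcal N=0\}=e^{-\mu_n}+o(1)$ and $\operatorname{Var}\mathcal N=\mu_n+o(1)$.*

PROOF. Both assertions hold for independent variables. Put $r_{jk}=|EX_jX_k|$. Apply the normal comparison inequality [Leadbetter, Lindgren and Rootzén (1983), Theorem 4.2.1] to the whole vector and to pairs. It shows that dependence changes either quantity by at most

$$C\sum_{j<k}r_{jk}\exp\{-u^2/(1+r_{jk})\}.$$

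There are at most $Cue^{u^2/2}$ points. Fix $0<\theta<(1+\varrho_0)^{-1}-1/2$. The pairs within distance $e^{\theta u^2}$ contribute $o(1)$. All other pairs have $r_{jk}=o(u^{-2})$, so they contribute $u^2e^{u^2}\cdot o(u^{-2})e^{-u^2}=o(1)$. $\square$

To handle a continuous parameter we use Rice's formula for the mean number of crossings. Let $X$ be a continuously differentiable Gaussian process on an interval $I$, with mean 0, variance 1 and $EX'(t)^2\le C$. For $t_0\in I$, $v>0$ and $y\ge0$, the formula gives

$$P\Big\{X(t_0)\le v<\sup_IX\Big\}\le C|I|e^{-v^2/2},\qquad P\Big\{\sup_IX>u+\frac yu\Big\}\le C(1+|I|)\,u\bar\Phi(u)e^{-y}.\tag{2.3}$$

We apply this to standardized processes $z(A_t)$ with $|\hat A|\le C(1+|\omega|)^{-1-\alpha}$ and variance of order $\varepsilon^2$, sometimes with a term not depending on $t$ added. The bound on $EX'(t)^2$ then follows from Lemma 2(a) for $(A_t-A_{t'})/(t-t')$.

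Our estimators will be specified on $I_n=[u,T-u]$. At any other $t$ we always use $y(4K(4(\cdot-t^\circ)))$, where $t^\circ$ is the point of $[1/4,T-1/4]$ nearest to $t$. Its bias is at most $1/2+1/N$. By Rice's formula, its noise exceeds $1/3$ in absolute value somewhere outside $I_n$ with probability $O(ue^{-cu^2})$. So only errors on $I_n$ matter.

For $\eta=\pm1$ define

$$\Delta_\eta(t)=\int K(s)\{|s|+\eta f(t+s)-\eta f(t)\}\,ds,\qquad\text{so that}\qquad \eta\Big\{f(t)-\int K_tf\Big\}=1-q-\Delta_\eta(t).\tag{2.4}$$

The expression in the first braces is nonnegative and increases with $|s|$ on either side of 0. Call $t$ a *corner* of sign $\eta$ if $\Delta_\eta(t)=0$, that is, if $f(t+s)=f(t)-\eta|s|$ for $|s|\le h$. Distinct corners are at least $h$ apart. Call $t$ a *near-corner* of sign $\eta$ if

$$\Delta_\eta(t)\le\gamma:=u^{-2}\log^2u .$$

By the monotonicity just noted, a near-corner satisfies

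$$\big|f(t+s)-f(t)+\eta|s|\big|\le C\gamma,\qquad|s|\le h/2 .\tag{2.5}$$

Let $t\le t'\le t+h/4$ be near-corners, with $n$ large. Computing the increment of $f$ over $[t',t'+h/4]$ from (2.5) in two ways shows that their signs agree. Doing the same over $[t,t']$ then shows that $t'-t\le C\gamma$. Hence the near-corners form *clusters*. Each has one sign and diameter at most $C\gamma$, and different clusters are at least $h/4$ apart.

Now fix a filter $Sf(t)=\sum_{1\le|j|\le m}s_jf(t+j)$ with $\sum s_j=0$. If $\alpha<1$, we allow only $S=0$. Put

$$K^S(t)=K(t)-\varepsilon^2\sum_js_j\,uK(u(t-j)).$$

Let $g_n^S$ be the linear estimator which, in the scale $\rho=\rho_n(0)$, equals $y(K^S_t)$ on $I_n$. Away from the end points it is the Gasser–Müller estimator with kernel $K^S$ and bandwidth $\rho_n(0)/M$.

PROPOSITION 1. *Suppose that there are constants $\vartheta$ and $C_1$ such that, for every 1-Lipschitz $f$ on $\mathbb R$ and every compact interval $I$,*

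$$\sum_{\text{corners }t\in I}\exp\{\eta_tSf(t)\}\le\vartheta|I|+C_1,\tag{2.6}$$

*where $\eta_t$ is the sign of the corner. Then, for every $x$,*

$$\liminf Q_n(g_n^S,\rho_n(x))\ge\exp(-\vartheta\Lambda e^{-x}).$$

*For $S=0$ we have $Q_n(g_n^0,\rho_n(x))\to\exp(-\Lambda e^{-x}/h)$.*

PROOF. When $\alpha=1$, the correction $K^S-K$ has squared norm $O(u^{-3})$. Its inner product with $K$ is also $O(u^{-3})$, since $K$ vanishes at the nonzero integers. Its Fourier transform is $O((u+|\omega|)^{-2})$. Hence, in all cases, $z(K_t^S)$ has standard deviation $(q/u)\{1+O(u^{-3})\}$. Let $X(t)$ be its standardized version. Then (2.3) applies to $X$, and Lemma 3 applies at separated points.

We have $\rho_n(x)/\rho_n(0)=1+qx/u^2+O(u^{-4})$ and $\varepsilon^2S=qS/u^2$. By (2.4), the quantity $\eta\{f(t)-y(K_t^S)\}$ exceeds $\rho_n(x)/\rho_n(0)$ exactly when

$$-\eta X(t)>u+\frac{u\Delta_\eta(t)}q+\frac{x-\eta Sf(t)}u+O(u^{-2}),\tag{2.7}$$

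where the remainder is deterministic and uniform in $f$ and $t$.

Note that $Sf$ is uniformly bounded and Lipschitz, and that $q<1$. If $\Delta_\eta(t)>\gamma$, the right side of (2.7) therefore exceeds $u+u\gamma$ for large $n$. By (2.3),

$$P\Big\{\sup_{I_n}|X|>u+u\gamma\Big\}\le CTu\bar\Phi(u)e^{-\log^2u}\to0 .\tag{2.8}$$

Choose one point $t_j$, of sign $\eta_j$, from each cluster in $I_n$. On that cluster the right side of (2.7) is at least

$$u_j=u+\{x-\eta_jSf(t_j)\}/u-Cu^{-2}.$$

By (2.3), looking only at the points $t_j$ loses probability at most $CT\gamma u\bar\Phi(u)=o(1)$. Lemma 3 and (2.1) now show that the coverage is at least

$$\exp\Big\{-(1+o(1))\,e^{-x}\bar\Phi(u)\sum_je^{\eta_jSf(t_j)}\Big\}-o(1).$$

It remains to bound the sum by $(\vartheta+o(1))T$, uniformly in $f$. Fix a length $W$. For large $n$, the points $t_j$ in any interval of length $W$ contribute at most $\vartheta W+C_1+1$. Otherwise we could translate, subtract constants and apply the Arzelà–Ascoli theorem along a subsequence. The points would converge to distinct corners of a 1-Lipschitz limit function, contradicting (2.6). Letting $W\to\infty$ gives the bound.

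For $S=0$, condition (2.6) holds with $\vartheta=1/h$. For the opposite inequality, take the sawtooth function with corners at all multiples of $h$, and apply (2.7) and Lemma 3 at those corners. $\square$

The next two lemmas produce a filter with $\vartheta$ close to $2/\pi$ when $\alpha=1$. Let $m\ge4$ and $\xi\in\{-1,1\}^m$, with indices read modulo $m$. Put

$$\psi(\xi)=\prod_{\substack{1\le j<k\le m\\ \xi_j=\xi_k=1}}\sin\frac{\pi(k-j)}m,\qquad \ell(j)=\log\left|\frac{\sin(\pi(j-1)/m)}{\sin(\pi j/m)}\right|\quad(j\not\equiv0,1).$$

If $\xi_k\ne\xi_{k+1}$, let $\xi^k$ result from exchanging these two entries, and set $R_k(\xi)=\psi(\xi^k)/\psi(\xi)$. Otherwise set $R_k(\xi)=0$. The function $\psi$ is the ground state of hard-core bosons on a ring, or equivalently of the XX spin chain; see Girardeau (1960) and Lieb, Schultz and Mattis (1961). We include a proof of the known identity that we need.

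LEMMA 4. *If $\nu$ entries of $\xi$ equal 1, then*

$$\sum_{k=1}^mR_k(\xi)=\frac{2\sin(\pi\nu/m)}{\sin(\pi/m)}.$$

*If $\xi_k\ne\xi_{k+1}$, then $\log R_k(\xi)=\frac12\xi_k\sum_{j\ne k,k+1}\ell(j-k)\xi_j$.*

PROOF. Let $w=e^{2\pi i/m}$, and let $p_1,\dots,p_\nu$ be the numbers $w^j$ with $\xi_j=1$. Summing the residues of $z^{-1}\prod_b(wz-p_b)/(z-p_b)$ gives

$$\sum_a\prod_{b\ne a}\frac{wp_a-p_b}{p_a-p_b}=\frac{w^\nu-1}{w-1}.$$

Each factor is $e^{\pi i/m}$ times a nonnegative quotient of sines. The modulus of the $a$th product is the ratio $R_k$ for moving the $a$th entry 1 one step to the right, and it vanishes if that place is occupied. So the moves to the right contribute $\sin(\pi\nu/m)/\sin(\pi/m)$. By reflection, so do the moves to the left.

By definition, $\log R_k=\xi_k\sum_{j\ne k,k+1}\ell(j-k)(1+\xi_j)/2$. The sum $\sum_{j=2}^{m-1}\ell(j)$ telescopes to 0, which gives the second assertion. $\square$

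LEMMA 5. *Let $\alpha=1$. The filter*

$$S_mf(t)=\frac12\sum_{j=2}^{m-1}\Big(1-\frac jm\Big)\ell(j)\{f(t+j)-f(t+j-1)+f(t-j)-f(t-j+1)\}$$

*satisfies* (2.6) *with $\vartheta=\vartheta_m:=\{1+2/\sin(\pi/m)\}/m$.*

PROOF. Let $\theta$ be uniform on $[0,m)$. Almost surely, $f$ is differentiable at all points of $\theta+\mathbb Z$. Given $\theta$, let $\xi_j$, $j\in\mathbb Z$, be independent signs with means $f'(\theta+j)$. Divide $\mathbb Z$ into consecutive blocks of length $m$. If $k$ and $k+1$ lie in one block, put $H_k=\frac12\sum\ell(j-k)\xi_j$, summed over the other members $j$ of that block. Otherwise put $H_k=0$.

To a corner $t$ attach the index $k=\lfloor t-\theta\rfloor$. Since $h=1$, different corners receive different indices, and almost surely $\xi_k=\eta_t=-\xi_{k+1}$.

The fractional part of $t-\theta$ and the residue of $k$ modulo $m$ are independent and uniform. So, given that residue, $\xi_{k+j}$ has mean $f(t+j)-f(t+j-1)$. For $2\le j<m$, the indices $k$ and $k+j$ share a block with probability $1-j/m$, and so do $k+1-j$ and $k+1$. Since $\ell(1-j)=-\ell(j)$, we obtain $EH_k=S_mf(t)$. Jensen's inequality gives

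$$\exp\{\eta_tS_mf(t)\}\le E\exp(\xi_kH_k).$$

By Lemma 4, the terms $\exp(\xi_kH_k)$ with $\xi_k\ne\xi_{k+1}$ and $k$ in one block add up to at most $1+2/\sin(\pi/m)$. Here the 1 accounts for the last index of the block. The corners in $I$ use at most $|I|/m+2$ blocks. $\square$

Finally we construct a nonlinear estimator for $\alpha<1$. Put

$$x_n^\pm=-\frac{\log\log n}{2+2\alpha}\pm2\log\log\log n,\qquad\text{so that}\qquad T\bar\Phi(u)\asymp u^{1/(1+\alpha)}(\log u)^{\mp2}\tag{2.9}$$

in the scale $\rho=\rho_n(x_n^\pm)$. Work in the scale $\rho_n(x_n^+)$, and let $D=u^{1/(1+\alpha)}/\log u$. Take a smooth density $\chi$ supported in $[-h/8,h/8]$, and let $B=-\chi'$. Then $\int B_sf=\int\chi_sf'$ lies in $[-1,1]$, and $y(B_s)$ estimates this local slope. Define

$$\Pi(t)=\{s\in(h/4)\mathbb Z:\ 2\le|s-t|\le D+1\},$$

$$J(t)=\sum_{\eta=\pm1}\eta\,\mathbf 1\Big\{\max_{s\in\Pi(t)}\eta\operatorname{sgn}(s-t)\,y(B_s)>1\Big\}.$$

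Let $g_n^*$ be the estimator which equals $y(K_t)+\gamma J(t)$ on $I_n$. It moves the kernel estimate slightly when a slope estimate some distance away violates the Lipschitz bound.

PROPOSITION 2. *If $\alpha<1$, then $Q_n(g_n^*,\rho_n(x_n^+))\to1$.*

PROOF. By Lemma 1 and (2.2), there is a $c_1>0$ such that, with $\tau=c_1D^{-1-\alpha}$,

$$\operatorname{sgn}(s-t)\langle B_s,K_t\rangle\le-2\kappa\tau,\qquad s\in\Pi(t).$$

Since $u\tau=c_1(\log u)^{1+\alpha}$, we have $\gamma=o(\tau^2)$. Let $\mathcal E$ be the event that, for some $t\in I_n$, $s\in\Pi(t)$ and $\eta=\pm1$,

$$-\eta z(K_t)>q-2\gamma\qquad\text{and}\qquad\eta\operatorname{sgn}(s-t)\,z(B_s)\le\tau .$$

Put $\theta=\kappa\tau/(2\langle B,B\rangle)$. The two inequalities imply that

$$-\eta\,z\big(K_t+\theta\operatorname{sgn}(s-t)B_s\big)>q-2\gamma-\theta\tau .$$

By Lemma 2, for large $n$ the variance of the left side is at most

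$$\varepsilon^2\{\kappa q-4\kappa\theta\tau+\tfrac12\kappa\theta\tau+O(N^{-c})\}\le(q/u)^2(1-3\theta\tau/q).$$

So its standardized version exceeds $u(1+c\tau^2)$. There are $O(T)$ choices of $s$ and $\eta$, and for each of them $t$ ranges over at most two intervals of length at most $D$. By (2.3) and (2.9),

$$P(\mathcal E)\le CTDu\bar\Phi(u)\exp(-cu^2\tau^2)\to0 .$$

Suppose that $\mathcal E$ does not occur and that the error at some $t\in I_n$ exceeds 1. By (2.4), for some $\eta$,

$$-\eta z(K_t)>q+\Delta_\eta(t)+\gamma\eta J(t)-1/N .\tag{2.10}$$

In particular $-\eta z(K_t)>q-2\gamma$. Hence, for all $s\in\Pi(t)$,

$$\eta\operatorname{sgn}(s-t)\,y(B_s)\ge\eta\operatorname{sgn}(s-t)\int B_sf+\tau-C/N>-1 .\tag{2.11}$$

It follows that $\eta J(t)\ge0$.

Call $t$ *protected* if there is a near-corner $t'$ with $3\le|t'-t|\le D$. In that case (2.5) provides two points of $\Pi(t)$, one on each side of $t'$, at which $\int B_sf$ equals $1+O(\gamma)$ and $-1+O(\gamma)$. Both lie on the same side of $t$. At one of them the middle expression in (2.11) exceeds 1, so $\eta J(t)=1$.

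Thus (2.10) leaves two possibilities. The first is that $|z(K_t)|>q+\gamma-1/N$. The probability that this happens for some $t$ tends to 0, by the bound in (2.8) and by (2.9). The second is that $t$ is an unprotected near-corner and $|z(K_t)|>q-1/N$.

The unprotected near-corners in an interval of length $D$ are less than 3 apart from each other, so they belong to a bounded number of clusters. Altogether there are $O(T/D)$ such clusters. By (2.3), the second possibility has probability $O(T\bar\Phi(u)/D)=O(1/\log u)$. $\square$

**3. Main results.** Throughout this section, (1.1) and (1.2) hold, $g$ ranges over the Lipschitz class $\mathcal G$, and $\rho_n$ is given by (1.3).

THEOREM 1. *Let $\alpha=1$.*

(i) *For every $x\in\mathbb R$,*

$$Q_n(\rho_n(x))\to\exp\Big(-\frac2\pi\Lambda e^{-x}\Big).$$

(ii) *There is a sequence $m_n\to\infty$ such that the linear estimators $g_n^S$ with $S=S_{m_n}$ attain this limit for every $x$. For the uncorrected triangular kernel estimator $g_n^0$, the limit is $\exp(-\Lambda e^{-x})$.*

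THEOREM 2. *Let $0<\alpha<1$, and let $x_n^\pm$ be as in* (2.9).

(i) *We have $Q_n(g_n^*,\rho_n(x_n^+))\to1$ and $Q_n(\rho_n(x_n^-))\to0$.*

(ii) *If $x_n\to-\infty$ and $x_n=O(\log\log n)$, then $\limsup Q_n^{\rm lin}(\rho_n(x_n))\le1/2$. For fixed $x$, we have $Q_n(g_n^0,\rho_n(x))\to\exp(-\Lambda e^{-x}/h)$.*

Coverage increases with the half-width. So under long-range dependence the smallest half-width at any fixed level in $(0,1)$ is

$$\Big\{\frac{\kappa\sigma^2M^\alpha}{n^\alpha}\Big[\alpha\log n-\Big(\frac{4+\alpha}2+\frac{2+\alpha}{2+2\alpha}\Big)\log\log n+O(\log\log\log n)\Big]\Big\}^{1/(2+\alpha)}.$$

For linear estimators and a level in $(1/2,1)$, the square bracket is instead $\alpha\log n-\frac{4+\alpha}2\log\log n+O(1)$.

To bound $Q_n$ from above, we put a prior on finitely many 1-Lipschitz functions on $\mathbb R$ and reveal the whole sequence $\{f(i/N)+z_i\}_{i\in\mathbb Z}$. This can only help the estimator. By the Cameron–Martin formula, when $f$ is the true function the log-likelihood ratio of $f-2v$ to $f$ is

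$$-2\zeta(v)-2\operatorname{Var}\zeta(v).\tag{3.1}$$

We write $a=1+u^{-3}$. In the proofs below, a subscript on $v$ is an index and not a translation.

PROOF OF THEOREM 1. Since $\vartheta_m\to2/\pi$, Proposition 1, Lemma 5 and a diagonal argument give a sequence $m_n\to\infty$ for which the lower limit of the coverage is at least $\exp(-2\Lambda e^{-x}/\pi)$ for all rational $x$. By monotonicity this holds for all $x$. The statement on $g_n^0$ is part of Proposition 1. It remains to bound $Q_n(\rho_n(x))$ from above.

Work in the scale $\rho=\rho_n(x)$. Fix an even $m\ge4$ and let $p=\lfloor T/(am)\rfloor$. Draw $p$ independent vectors from the law proportional to $\psi^2$ on $\{\xi\in\{-1,1\}^m:\sum\xi_j=0\}$, and join them into one sequence $\xi_1,\dots,\xi_{pm}$. Let $f$ be the continuous function that has slope $\xi_k$ on $(a(k-1),ak)$ and vanishes outside $[0,apm]$.

Two different functions of this kind differ by at least $2a>2$ somewhere in $[0,T]$. A band of half-width 1 therefore contains at most one of them. So $Q_n(\rho)$ is at most the probability that the true $f$ maximizes the posterior.

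Let $k$ and $k+1$ lie in one block, with $\xi_k\ne\xi_{k+1}$. Exchanging these slopes multiplies the prior probability by $R_k^2$, where $R_k$ is computed within the block. It replaces $f$ by $f-2\xi_kv_k$, where $v_k(t)=a\phi(t/a-k)$.

By Lemma 2, $\zeta(v_k)=u_kX_k$ with $X_k$ standard normal and $u_k=u+O(u^{-2})$. The correlation of $X_j$ and $X_k$ is $1/4+o(1)$ for neighbors and $O(N^{-c})$ for $|j-k|\ge2$. By (3.1), the true $f$ maximizes the posterior only if

$$-\xi_kX_k\le u_k-(\log R_k)/u_k$$

for all such $k$. The numbers $\log R_k$ are bounded, since $m$ is fixed. By Lemma 3 and (2.1), the conditional probability of this event given $f$ is

$$\exp\Big\{-\bar\Phi(u)\sum_kR_k\Big\}+o(1),$$

uniformly in $f$.

The law of a block is invariant under cyclic shifts. By Lemma 4 with $\nu=m/2$, each of its $m-1$ inner ratios therefore has mean $2/\{m\sin(\pi/m)\}$. The law of large numbers gives

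$$\limsup Q_n(\rho_n(x))\le\exp\Big\{-\frac{2(m-1)}{m^2\sin(\pi/m)}\Lambda e^{-x}\Big\}.$$

Now let $m\to\infty$. $\square$

PROOF OF THEOREM 2. The assertions on $g_n^*$ and $g_n^0$ are in Propositions 2 and 1.

(i) Work in the scale $\rho=\rho_n(x_n^-)$, and let $d=u^{1/(1+\alpha)}\log u$. We first flatten $\phi$ near the nonzero multiples of $d$. Take a smooth function $\chi_1$ equal to 1 on $[-2,2]$ and to 0 outside $[-3,3]$, and put

$$v=\phi+w,\qquad w(t)=\sum_{j\ne0}\chi_1(t-jd)\{\phi(jd)-\phi(t)\}.$$

The $j$th term and its first two derivatives are $O(|jd|^{-1-\alpha})$. Hence

$$|\hat w(\omega)|\le Cd^{-1-\alpha}(1+|\omega|)^{-2},\qquad [w,w]=O(d^{-2-2\alpha})=o(u^{-2}).$$

Since $w$ vanishes on the support of $K$, (2.2) gives $[w,\phi]=0$. It also gives $[w,\phi_{jd}]=O(|jd|^{-1-\alpha})$ for $j\neq0$. Therefore

$$[v,v]=q/\kappa+o(u^{-2}),\qquad[v,v(\cdot-jd)]=O(|jd|^{-\alpha})+o(u^{-2})\quad(j\ne0).\tag{3.2}$$

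For large $n$ we have $\sum_k|v'(t-kd)|\le1$ almost everywhere. Indeed, within distance 2 of a multiple of $d$ only one term is nonzero. Elsewhere the sum is at most $|\phi'(2)|+O(d^{-1-\alpha})$.

Fix $\mu>0$ and let $p=\lceil\mu/\bar\Phi(u)\rceil$. By (2.9), $apd\le T$ for large $n$. Put $v_k(t)=av(t/a-kd)$. The functions $f_\eta=\sum_{k=1}^p\eta_kv_k$, $\eta\in\{-1,1\}^p$, are 1-Lipschitz, and we give them the uniform prior. Write $\eta^k$ and $\eta^{kl}$ for $\eta$ with one or two signs reversed.

By (3.2) and Lemma 2, $\zeta(v_k)=u_kX_k$, where $u_k=u+o(1/u)$ and the $X_k$ satisfy the conditions of Lemma 3. Their mutual correlations tend to 0 uniformly. Given the data, call $k$ *improving* for $\eta$ if $\eta^k$ has larger posterior probability than $\eta$. For the true $\eta$ this means $-\eta_kX_k>u_k$, by (3.1). So the number $\mathcal N$ of indices that are improving for the true $\eta$ has mean and variance $\mu+o(1)$.

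Call $\eta$ *regular* if $\eta^{kl}$ has smaller posterior probability than $\eta$ whenever $0<|k-l|\le u^{4/\alpha}$. By (3.1), the true $\eta$ fails to be regular with probability at most

$$pu^{4/\alpha}\,\bar\Phi\big((\sqrt2+o(1))u\big)\to0.$$

Given any estimator, call $\eta$ *covered* if its band contains $f_\eta$. If $|k-l|>u^{4/\alpha}$, then $f_\eta$ and $f_{\eta^{kl}}$ differ at the point $akd$ by at least

$$2a\{1-\phi((k-l)d)\}\ge2(1+u^{-3})(1-Cu^{-4})>2.$$

So $\eta$ and $\eta^{kl}$ cannot both be covered.

Fix the data, and consider the pairs $(\eta,k)$ in which $\eta$ is covered and regular and $k$ is improving for $\eta$. The map $(\eta,k)\mapsto\eta^k$ is one-to-one on these pairs. To see this, note that two different pairs with the same image have the form $(\eta,k)$ and $(\eta^{kl},l)$ with $k\ne l$. If $|k-l|>u^{4/\alpha}$, the two vectors are not both covered. Otherwise they are not both regular.

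The map increases posterior probability. So the posterior probabilities of $\eta$, summed over these pairs, total at most 1. Averaging over the data gives

$$E[\mathcal N\,\mathbf 1\{\text{the true }\eta\text{ is covered and regular}\}]\le1 .$$

By Chebyshev's inequality, the coverage is at most $2/\mu+P\{\mathcal N<\mu/2\}+o(1)\le6/\mu+o(1)$. Since $\mu$ is arbitrary, (i) follows.

(ii) Work in the scale $\rho=\rho_n(x_n)$, so that $T\bar\Phi(u)\to\infty$. Let $t_j=jR$ and $E_j=[t_j-R/2,t_j+R/2)$. By Lemma 1 we can choose the constant $R$ so large that $2\sum_{j\ne k}|\phi_{t_j}'|\le1$ on $E_k$.

Consider a linear estimator, with value $c_j+\sum_iA_{ji}y_i$ at $t_j$ for $1\le j\le T/R$. We may assume that $\sum_iA_{ji}=1$, since otherwise large constant functions make the guaranteed coverage 0. Then

$$L_jf:=\sum_iA_{ji}f(i/N)-f(t_j)=\int G_jf'$$

for a step function $G_j$ supported in $[0,T]$. Put $\beta_j=\sum_iA_{ji}\phi_{t_j}(i/N)$, so that $L_j\phi_{t_j}=\beta_j-1$. If $\beta_j\le0$, one of the functions $\pm\phi_{t_j}$ produces a bias of absolute value at least 1, and the coverage is at most $1/2$. So assume that every $\beta_j$ is positive.

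Let $H_{jk}=\int_{E_k}|G_j\phi_{t_j}'|$. There is a set $\mathcal S$ of at least $\lfloor T/R\rfloor/8$ indices such that

$$\sum_{k\in\mathcal S,\,k\ne j}H_{jk}\le\frac12\sum_{k\ne j}H_{jk},\qquad j\in\mathcal S.\tag{3.3}$$

To find it, select each index independently with probability $1/4$, and discard those that violate (3.3). By Markov's inequality a selected index survives with probability at least $1/2$. Property (3.3) passes to subsets. Given $\mu>0$, we may therefore reduce $\mathcal S$ so that $|\mathcal S|\bar\Phi(u)\to\mu$.

For $j\in\mathcal S$, let $p_j$ equal 1 on $E_j$, 0 on the other intervals $E_k$ with $k\in\mathcal S$, and $2|\phi_{t_j}'|$ elsewhere. Then $\sum_jp_j\le1$. Let $v_j$ be a primitive of $-p_j\operatorname{sgn}G_j$. By (3.3),

$$L_jv_j=-\int|G_j|p_j\le-\int|G_j\phi_{t_j}'|\le\beta_j-1 .$$

Take $f=\sum_{j\in\mathcal S}\eta_jv_j$ with independent uniform signs. This function is 1-Lipschitz.

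Write $\zeta(\phi_{t_j})=u_jX_j$ with $X_j$ standard normal. By Lemma 2, $u_j=u+o(1/u)$ and Lemma 3 applies. Also $E(X_j\sum_iA_{ji}z_i)=\beta_j/u_j$. So $\eta_j$ times the estimation error at $t_j$ is at most

$$-1+\beta_j(1+\eta_jX_j/u_j)+\eta_jW_j,$$

where

$$W_j=c_j+\sum_{k\ne j}\eta_kL_jv_k+\sum_iA_{ji}z_i-\beta_jX_j/u_j .$$

For each $j$, the variables $\eta_j$, $X_j$ and $W_j$ are independent. The band fails if $-\eta_jX_j>u_j$ and $\eta_jW_j\le0$, and this event has probability at least $\bar\Phi(u_j)/2$. Let $\mathcal N$ count the indices $j\in\mathcal S$ with $-\eta_jX_j>u_j$. By Lemma 3,

$$\mu/2+o(1)\le E[\mathcal N\,\mathbf 1\{\text{the band fails}\}]\le\mu P\{\text{the band fails}\}+\sqrt\mu+o(1).$$

So the coverage is at most $1/2+\mu^{-1/2}+o(1)$, uniformly over linear estimators. Let $\mu\to\infty$. $\square$

**4. Discussion.** The following remarks are heuristic. At the widths considered here, a kernel band can fail only near a corner of the regression function. It fails when the noise makes a peak look more like a trough, or the reverse. The optimal coverage depends on how many such reversals the class allows at once.

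For $\alpha=1$ a reversal is local, because $\phi$ has compact support. The usual prior of independent signs on disjoint triangles gives the factor $1/2$ in front of $\Lambda$. The triangular kernel, tested on a sawtooth, gives the factor 1. The true value lies between them because reversing one corner creates or destroys its neighbors. It is the largest eigenvalue, per unit length, of the graph of reversals on lattice paths.

The asymptotically least favorable priors are built from the square of the principal eigenvector. This resembles the second-order theory of a bounded normal mean due to Levit (1980) and Bickel (1981). A linear estimator suffices because $\log R_k$ in Lemma 4 is linear in the neighboring slopes. For the sawtooth, letting $m\to\infty$ formally turns the correction factor into Wallis' product $\frac12\cdot\frac32\cdot\frac34\cdot\frac54\cdots=2/\pi$.

For $\alpha<1$, the noise that causes a failure has the shape of $\phi$, whose slope at distance $d$ is of order $d^{-1-\alpha}$. Slopes are measured with errors of order $1/u$. So another corner at a distance much smaller than $u^{1/(1+\alpha)}$ reveals this noise through an apparent violation of the Lipschitz bound, and only isolated corners remain dangerous. The number of effective points falls by a factor of about $(\log n)^{1/(2+2\alpha)}$. To benefit from this, an estimator must use the data to locate the other corners. Thus the same slowly decaying correlations that leave the Gumbel limit of Csörgő and Mielniczuk (1995) unchanged do alter the optimal band.

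Our results are confined to the Lipschitz class and to a known spectral density of the form (1.2). In particular, they do not cover the general slowly varying factor allowed in that paper. The improvements in width are of relative order $1/\log n$ and $\log\log n/\log n$, and we make no claim about moderate sample sizes. For $\alpha<1$ we have not identified the remainder of order at most $\log\log\log n$, so the existence of a minimax limit law under long-range dependence remains open.
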